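# High Dimensional Classification with an Arbitrary Convex Loss: Attainable Classifiers and a Sharp 2/π Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The square loss is known to be the best convex loss for separating two high dimensional Gaussian classes. This article asks how much can be lost by using another one. We determine the limit of the set of all classifiers that convex losses produce from one training set, including non-smooth losses and losses chosen after seeing the data. Every uniquely defined unregularized solution retains at least a fraction $2/\pi$ of the signal-to-noise ratio of least squares, whatever the mean, the covariance and the sample ratio. The exact worst fraction has a closed form, is attained by two linear programs, and equals $2/\pi$ at two samples per dimension. The same constant holds under ridge regularization at equal directional bias, and in linear regression. We also find the largest angle between two unregularized solutions, and show that finitely many well-separated non-square solutions cannot be combined to match least squares.

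**Contents.** 1 Introduction · 2 Problem Setup · 3 Statistical Characterization · 4 Numerical Illustration · 5 Worst-Case Results · 6 Extension to Regression · 7 Conclusion · Appendices

## 1 Introduction

A linear classifier labels $x\in\mathbb R^p$ by the sign of $\beta^{\mathsf T}x$. Given $n$ labelled samples, empirical risk minimization (ERM) selects $\beta$ by minimizing a convex loss of the training margins, possibly with a ridge penalty. When $n$ and $p$ are comparable, different losses lead to different classifiers. For two Gaussian classes, Mai and Liao (2019) showed that the square loss gives the smallest error. They also showed that, without regularization, linear combinations of other solutions do not improve on it.

This settles one end of the comparison. We ask about the other: *how far from least squares can a convex loss take the classifier?* Classical asymptotics offer no guarantee, because the asymptotic variance of a convex M-estimator is unbounded as the loss varies. One might therefore expect a bad loss, especially one tailored to the sample, to do no better than guessing. We show that convexity alone rules this out, and we compute exactly what it guarantees.

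### 1.1 Related works

The comparison of losses on Gaussian classes goes back to Efron (1975). In high dimension, the error of a fixed loss is given by fixed point equations (Mai and Liao, 2019; Mignacco et al., 2020; Loureiro et al., 2021), which have since been extended to other data models (Mai and Liao, 2024; Yaakoubi et al., 2026). Optimizing such equations yields *lower* bounds on the error and optimal losses (Bean et al., 2013; Taheri et al., 2020, 2021). Ben-David et al. (2012) study a different worst case, over distributions. To our knowledge, the sharp *upper* bound over all convex losses was not known, nor was a precise characterization valid for all losses simultaneously.

Our proofs borrow from four lines of work.

- Gaussian comparison (Gordon, 1988; Thrampoulidis et al., 2015). Our Lemma 1 is an anisotropic form of the Wasserstein bound of Montanari and Zhou (2022), and is close to the bounds of Zhou et al. (2022).
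- Convex order. Replacing "optimal for some convex loss" by an order property is an idea from portfolio theory (Dybvig and Ross, 1982). That projections in this order are contractions is known in optimal transport (Gozlan and Juillet, 2020).
- Approximate message passing (AMP) as a proof device (Donoho and Montanari, 2016), and its tree expansions (Bayati et al., 2015). For fixed losses, the correlation equation of Section 3.2 is implicit in Mai and Liao (2019). Bellec and Koriyama (2024) have an analogue for subsampling.
- The Gaussian noise stability theorem of Borell (1985).

### 1.2 Our contribution

- We find the limit of the set of all convex ERM solutions (Theorem 1), and of the angles between the unregularized ones (Theorem 2).
- We give the exact interval of errors that convex losses can produce, and derive the $2/\pi$ law, without and with regularization (Theorems 3 and 6).
- We identify the two least correlated unregularized classifiers (Theorem 4).
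- We show that the square loss bound for linear combinations cannot be reached from finitely many well-separated other solutions (Theorem 5).
- In Gaussian regression, we show that no convex M-estimator has more than $\pi/2$ times the test residual variance of least squares (Theorem 7).

Section 2 sets up the problem and Section 3 states the characterization, which Section 4 illustrates. Sections 5 and 6 derive the worst-case results. The longer proofs are in the appendices.

## 2 Problem Setup

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $Q=1-\Phi$. The pair $(g,g_s)$ is standard Gaussian with correlation $s$. We also view $g$ as the function $\Phi^{-1}$ in $L^2=L^2(0,1)$. For $f\in L^2$, write $\bar f=\int_0^1f$ and $\Lambda_f(u)=\int_0^uf$. Let $\mathcal Q\subset L^2$ be the cone of nondecreasing functions, and let $q[\mathbf s]\in\mathcal Q$ be the empirical quantile function of $\mathbf s\in\mathbb R^n$.

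The samples are independent, with $y_i=\pm1$ equally likely and $x_i\sim\mathcal N(y_i\mu,C)$. Put $z_i=y_ix_i$ and
$$t(\beta)=(z_i^{\mathsf T}\beta)_{i\le n},\qquad q_\beta=q[t(\beta)],\qquad m(\beta)=\mu^{\mathsf T}\beta,\qquad \sigma(\beta)=\|C^{1/2}\beta\|.$$
The training margins have quantile function $q_\beta$, and a test margin has quantile function $m(\beta)+\sigma(\beta)g$. Define
$$\mathrm{Err}(\beta)=Q\Big(\frac{m(\beta)}{\sigma(\beta)}\Big),\qquad \mathrm{SNR}(\beta)=\frac{m(\beta)^2}{\sigma(\beta)^2},\qquad \cos(\beta,\beta')=\frac{\beta^{\mathsf T}C\beta'}{\sigma(\beta)\sigma(\beta')}.$$

**Assumption 1 (High dimensional asymptotics).** We have $p/n\to c\in(0,\infty)$. The eigenvalues $\xi_j$ of $C$, with unit eigenvectors $e_j$, lie in a fixed interval $[1/K,K]$. Moreover, weakly,
$$\frac1n\sum_j\delta_{\xi_j}\to\nu_C,\qquad \sum_j(e_j^{\mathsf T}\mu)^2\delta_{\xi_j}\to\nu_\mu,$$
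where $\nu_\mu$ is finite and nonzero. We write $\Delta=\lim\mu^{\mathsf T}C^{-1}\mu$.

We study the solutions of
$$\min_\beta\ \frac1n\sum_{i=1}^n\ell(z_i^{\mathsf T}\beta)+\frac\lambda2\|\beta\|^2.\tag{1}$$

**Assumption 2 (Loss function).** The loss $\ell:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex and $\lambda\ge0$. Both may depend on the training set. The minimum in (1) is finite, and the *solution* is the minimizer of least norm. It exists, is nonzero, and has nonnegative mean training margin.

By Jensen's inequality, the sign condition holds whenever $\ell'(0)<0$. As in Mai and Liao (2019), we speak of an *unregularized solution* only when $\lambda=0$ and the minimizer is unique.

To handle all losses at once, we remove the loss from the problem. For $f,q\in\mathcal Q$, write $f\prec q$ if $\Lambda_f\ge\Lambda_q$ and $\bar f=\bar q$. By the Hardy–Littlewood–Pólya inequality, this implies $\int\ell(f)\le\int\ell(q)$ for every convex $\ell$. Among the vectors with $\sigma(\beta)=1$ and $\bar q_\beta\ge0$, define
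$$\begin{aligned}\mathcal E_n&=\{\beta:\text{ no }\beta'\text{ has }q_{\beta'}\prec q_\beta\text{ and }\|\beta'\|<\|\beta\|\},\\ \mathcal E_n^0&=\{\beta:\text{ no }\beta'\ne\beta\text{ has }q_{\beta'}\prec q_\beta\}.\end{aligned}$$
After rescaling, every solution lies in $\mathcal E_n$ and every unregularized solution lies in $\mathcal E_n^0$. The definition of $\mathcal E_n^0$ is invariant under linear changes of coordinates. Our results on it therefore need only $p/n\to c<1$ and $\mu^{\mathsf T}C^{-1}\mu\to\Delta\in(0,\infty)$.

## 3 Statistical Characterization

We describe a classifier by the centered difference between its test and training quantile functions. The possible limits of this difference, which we call *profiles*, form the sets
$$\mathcal P_d=\{\psi:\mathbb R\to\mathbb R\text{ Lipschitz}:\ 0\le\psi'\le1,\ \mathbb E\psi(g)=0,\ \mathbb E\psi'(g)=d\}.$$
Their union $\mathcal P$ over $0\le d\le\min(1,c)$ is compact in $L^2$, by the Arzelà–Ascoli theorem. For such $d$, let $\lambda_d\ge0$ be the unique solution of
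$$\int\frac{\xi\,\nu_C(\mathrm d\xi)}{d\xi+\lambda_d}=1,\tag{2}$$
and set
$$A_d=\int\frac{\nu_\mu(\mathrm d\xi)}{d\xi+\lambda_d},\qquad B_d=\int\frac{\xi\,\nu_\mu(\mathrm d\xi)}{(d\xi+\lambda_d)^2},\qquad T_d=\int\frac{\xi^2\,\nu_C(\mathrm d\xi)}{(d\xi+\lambda_d)^2}.$$
For $\psi\in\mathcal P_d$, let $v_\psi=\mathbb E\psi(g)^2$ and
$$a_\psi=\sqrt{\frac{1-v_\psi T_d}{B_d+T_d}},\qquad m_\psi=a_\psi A_d,\qquad q_\psi=m_\psi+a_\psi+g-\psi(g).\tag{3}$$
Equation (2) gives $dT_d\le1$. The Poincaré inequality gives $v_\psi\le d$, strictly if $0<d<1$. So (3) is well defined and continuous in $\psi$.

When $d=c<1$ we have $\lambda_c=0$, and with $\alpha_0=\sqrt{1-v_\psi/c}>0$,
$$a_\psi=\frac{c\,\alpha_0}{\sqrt{\Delta+c}},\qquad m_\psi=\frac{\Delta\,\alpha_0}{\sqrt{\Delta+c}},\qquad \bar q_\psi=\alpha_0\sqrt{\Delta+c}.\tag{4}$$

### 3.1 Characterization of a single classifier

**Theorem 1 (Limit of the set of all solutions).** Let Assumption 1 hold.

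1. The set $\{(m(\beta),q_\beta):\beta\in\mathcal E_n\}$ converges in probability to $\{(m_\psi,q_\psi):\psi\in\mathcal P\}$, for the Hausdorff distance in $\mathbb R\times L^2$.
2. If $c<1$, the same holds for $\mathcal E_n^0$ and $\mathcal P_c$.
3. Let $\psi\in\mathcal P_d$ be smooth, with $\psi'$ bounded away from $0$ and $1$. Define a smooth, strongly convex loss by $\ell'(q_\psi)=\psi(g)-a_\psi$. The solution $\hat\beta$ of (1) with $\lambda=\lambda_d$ satisfies $(m(\hat\beta),\sigma(\hat\beta),q_{\hat\beta})\to(m_\psi,1,q_\psi)$ in probability.

The proof is in Appendix A. The profiles in part 3 are dense, so the set of actual ERM solutions has the same limit. We write $\psi_\beta$ for a profile whose pair $(m_\psi,q_\psi)$ is nearest to $(m(\beta),q_\beta)$. When working with $\mathcal E_n^0$, we take it in $\mathcal P_c$.

For a fixed smooth loss, the correspondence with the notation of Mai and Liao (2019, Theorem 1) is
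$$\psi(g)-a_\psi=-\kappa h(m+\sigma g)/\sigma,\qquad d=\kappa\theta,\qquad \lambda_d/d=\lambda/\theta.$$
Thus fixing $d$ amounts to fixing their directional bias $\lambda/\theta$.

For $0<d<1$, part 3 shows that the linear profile $\psi(g)=dg$ belongs to the square loss with penalty $(1-d)\lambda_d/d$. Its limiting SNR is
$$S_d=\frac{A_d^2(1-d^2T_d)}{B_d+T_d}.$$
For the unregularized least squares solution $\hat\beta_{\rm LS}$, this is $S_c=(1-c)\Delta^2/(\Delta+c)$.

Two other classifiers will be important:
$$\hat\beta_-=\arg\max_{\bar q_\beta=1}\ \min_i z_i^{\mathsf T}\beta,\qquad \hat\beta_+=\arg\min_{\bar q_\beta=1}\ \max_i z_i^{\mathsf T}\beta.$$
Up to scale, both solve (1) with $\lambda=0$ and a loss that is linear on a half-line and infinite elsewhere. For $\hat\beta_+$ the loss is $-t$ on $(-\infty,1]$. For $\hat\beta_-$ it is $t$ on $[1,\infty)$ if the data are separable, and $-t$ on $[-1,\infty)$ otherwise.

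**Proposition 1 (Profiles of the two linear programs).** Let $c<1$ and $\tau=\Phi^{-1}(c)$. Almost surely, $\hat\beta_-$ and $\hat\beta_+$ are unique. Their profiles converge in probability to the elements $\psi_-,\psi_+$ of $\mathcal P_c$ given by $\psi_-'=\mathbf 1_{(-\infty,\tau)}$ and $\psi_+'=\mathbf 1_{(-\tau,\infty)}$.

The proof is in Appendix B. To evaluate these profiles, let $\tau=\Phi^{-1}(d)$ and
$$M(\tau)=\mathbb E(\tau-g)_+=\tau\Phi(\tau)+\varphi(\tau).$$
Since $\mathbb E(\tau-g)_+^2=d+\tau M(\tau)$ and $M(-\tau)=M(\tau)-\tau$, we have
$$V(d):=\operatorname{Var}\min(g,\tau)=d-M(\tau)M(-\tau).$$
By (4), both linear programs have limiting SNR $\mathcal R(c)S_c$, where
$$\mathcal R(d)=\frac{M(\tau)M(-\tau)}{d(1-d)}.\tag{5}$$
At the endpoints we set $V(0)=0$, $V(1)=1$ and $\mathcal R(0)=\mathcal R(1)=1$.

### 3.2 Characterization of multiple classifiers

Let $c<1$. Expand $\psi\in\mathcal P_c$ in orthonormal Hermite polynomials as $\psi=\sqrt c\sum_{j\ge1}\alpha_jH_j$, and take $\alpha_0$ from (4). Then
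$$\alpha_1=\sqrt c,\qquad \sum_{j\ge0}\alpha_j^2=1,\qquad \sum_jj\alpha_j^2=\frac{\mathbb E\psi'(g)^2}{c}\le1.$$
For two profiles $\psi,\tilde\psi$, define a map of $[-1,1]$ into itself by
$$F_{\psi\tilde\psi}(r)=\sum_{j\ge0}\alpha_j\tilde\alpha_jr^j=\alpha_0\tilde\alpha_0+\frac1c\int_0^r\mathbb E[\psi'(g)\tilde\psi'(g_s)]\,\mathrm ds.\tag{6}$$
On $(-1,1)$ we have $0\le F_{\psi\tilde\psi}'(r)\le c+(1-c)|r|<1$. Hence $F_{\psi\tilde\psi}$ has a unique fixed point $\rho(\psi,\tilde\psi)$, and all its orbits converge to it. By uniqueness, $\rho$ is continuous and $\rho(\psi,\psi)=1$.

**Theorem 2 (Joint behavior of all unregularized solutions).** If $c<1$, then
$$\sup_{\beta,\beta'\in\mathcal E_n^0}\big|\cos(\beta,\beta')-\rho(\psi_\beta,\psi_{\beta'})\big|=o_P(1).$$

The proof is in Appendix C.

## 4 Numerical Illustration

The table evaluates the limiting formulas at $\Delta=2$, where the Bayes error is $7.9\%$. It does not report simulations.

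| $n/p$ | 2 | 3 | 10 | 100 |
|---|---|---|---|---|
| $\mathcal R(c)$ | 0.637 | 0.644 | 0.699 | 0.797 |
| Error of $\hat\beta_{\rm LS}$ | 18.6% | 14.3% | 9.5% | 8.0% |
| Error of $\hat\beta_\pm$ | 23.8% | 19.5% | 13.7% | 10.5% |

The gap closes slowly. The expansion of the Mills ratio gives $1-\mathcal R(c)\sim1/\log(1/c)$ as $c\to0$.

As a consistency check, $\inf q_{\psi_-}$ vanishes exactly when $\Delta M(\tau)+c\tau=0$. As $\Delta\to0$ this recovers Cover's separability threshold $n=2p$.

## 5 Worst-Case Results

At fixed $d$, formula (3) shows that the error depends on the profile only through $v_\psi$, and increases with it. So we need the range of $v_\psi$.

We use the following form of the theorem of Borell (1985); see also Mossel and Neeman (2015). For measurable $u_1,u_2:\mathbb R\to[0,1]$ and $s\in[0,1]$,
$$\mathbb E[u_1(g)u_2(g_s)]\le\mathbb P\big(\Phi(g)\le\mathbb Eu_1(g),\ \Phi(g_s)\le\mathbb Eu_2(g)\big).\tag{7}$$
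The Hermite expansion gives
$$v_\psi=\int_0^1\mathbb E[\psi'(g)\psi'(g_s)]\,\mathrm ds.$$
Here $\psi'$ takes values in $[0,1]$ and has mean $d$. By (7), the indicator of a half-line maximizes the integrand for every $s$. In the other direction, $v_\psi\ge(\mathbb E[g\psi(g)])^2=d^2$. Since $\mathcal P_d$ is connected,
$$\{v_\psi:\psi\in\mathcal P_d\}=[d^2,V(d)].\tag{8}$$

We next show that
$$\mathcal R(d)\ge2/\pi,\quad\text{with equality only at }d=1/2.\tag{9}$$
Let $X,Y$ be independent copies of $|g|$, and let $W=|X-Y|$. We have $M(\tau)=\int_0^\infty x\varphi(\tau-x)\,\mathrm dx$ and $\Phi(\tau)=\int_0^\infty\varphi(\tau-x)\,\mathrm dx$. Substituting in (5) gives
$$\mathcal R(d)=\frac{\mathbb E[XYe^{\tau(X-Y)}]}{\mathbb E[e^{\tau(X-Y)}]}=\frac{\mathbb E[XY\cosh(\tau W)]}{\mathbb E[\cosh(\tau W)]}.$$
Given $W=w$, the product $XY$ has density proportional to $e^{-u}(w^2+4u)^{-1/2}$ on $u>0$. This family has a strictly increasing likelihood ratio, so $\mathbb E[XY\mid W]$ is strictly increasing in $W$. Chebyshev's association inequality now gives $\mathcal R(d)\ge\mathbb E[XY]=2/\pi$, with equality only for $\tau=0$.

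### 5.1 Unregularized Solutions

Throughout this subsection $c<1$. Theorem 1, Proposition 1, (8) and (9) give our main result.

**Theorem 3 (The $2/\pi$ law).** As $\beta$ ranges over all unregularized solutions, the set of ratios $\mathrm{SNR}(\beta)/\mathrm{SNR}(\hat\beta_{\rm LS})$ converges in probability to $[\mathcal R(c),1]$. Uniformly over these solutions,
$$Q\big(\sqrt{S_c}\big)-o_P(1)\le\mathrm{Err}(\beta)\le Q\big(\sqrt{\mathcal R(c)S_c}\big)+o_P(1).$$
The upper bound is attained by $\hat\beta_-$ and $\hat\beta_+$. The factor $\mathcal R(c)$ does not depend on $\mu$ or $C$. It is at least $2/\pi$, with equality exactly at $c=1/2$.

The bound has a geometric meaning. For the linear profile $\psi_{\rm LS}$, the map (6) is affine, so
$$\rho(\psi,\psi_{\rm LS})=\frac{\alpha_0}{\sqrt{1-c}}=\frac{m_\psi}{\sqrt{S_c}}.\tag{10}$$
Asymptotically, all unregularized solutions therefore lie within $\arccos\sqrt{2/\pi}\approx37^\circ$ of least squares.

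To compare two arbitrary solutions, apply (7) to $\psi'$ and $1-\tilde\psi'$. With $\tau=\Phi^{-1}(c)$, this gives
$$\mathbb E[\psi'(g)\tilde\psi'(g_s)]\ge\mathbb P(g\le\tau,\ g_s\ge-\tau),\qquad s\in[0,1].$$
By (8), the pair $(\psi_-,\psi_+)$ also minimizes $\alpha_0\tilde\alpha_0$. Hence $F_{\psi\tilde\psi}\ge F_{\psi_-\psi_+}$ on $[0,1]$. Iterating both nondecreasing maps from $0$ gives $\rho(\psi,\tilde\psi)\ge\rho(\psi_-,\psi_+)$. With Theorem 2, this proves the following.

**Theorem 4 (The two least correlated classifiers).** Both $\inf_{\beta,\beta'\in\mathcal E_n^0}\cos(\beta,\beta')$ and $\cos(\hat\beta_-,\hat\beta_+)$ converge in probability to the unique $\rho\in(0,1)$ satisfying
$$c\rho=M(\tau)M(-\tau)+\int_0^\rho\mathbb P(g\le\tau,\ g_s\ge-\tau)\,\mathrm ds.$$

At $n=2p$, the largest angle $\vartheta$ solves $(\pi-\vartheta)\cos\vartheta+\sin\vartheta=2$, so $\vartheta\approx57^\circ$.

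We turn to linear combinations. For a finite rooted plane tree $\mathsf t$, let $\alpha^{\mathsf t}$ be the product of $\alpha_j$ over its vertices, where $j$ is the number of children of the vertex. Then $(\alpha^{\mathsf t})^2$ is the probability of $\mathsf t$ under the Galton–Watson law with offspring distribution $(\alpha_j^2)$. So $\sum_{\mathsf t}\alpha^{\mathsf t}\tilde\alpha^{\mathsf t}$ converges absolutely to a number in $[-1,1]$. Decomposing at the root shows that this number is a fixed point of (6). Therefore
$$\rho(\psi,\tilde\psi)=\sum_{\mathsf t}\alpha^{\mathsf t}\tilde\alpha^{\mathsf t}.\tag{11}$$

Put $\omega_j=\alpha_j\alpha_0^{j-1}$ for $j\ge1$. A tree having $n_j$ vertices with $j$ children has $1+\sum_{j\ge1}(j-1)n_j$ leaves, so $\alpha^{\mathsf t}=\alpha_0\prod_{j\ge1}\omega_j^{n_j}$. Every monomial in $\omega$ arises in this way. The sequence $\omega$ determines $\alpha_0$, through (11) and $\rho(\psi,\psi)=1$, and hence determines $\psi$. Polynomials interpolate arbitrary values at finitely many distinct points, so distinct profiles give linearly independent vectors $(\alpha^{\mathsf t})_{\mathsf t}$. Thus *the kernel $\rho$ is strictly positive definite*.

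**Theorem 5 (Finite combinations do not reach the square loss).** For every $k\ge1$ and $\varepsilon>0$ there is $\eta>0$ such that the following holds with probability tending to one. Let $\beta_1,\dots,\beta_k\in\mathcal E_n^0$, and suppose that $\hat\beta_{\rm LS},\beta_1,\dots,\beta_k$ have pairwise cosines at most $1-\varepsilon$. Then every nonzero $\beta\in\operatorname{span}(\beta_1,\dots,\beta_k)$ has $\mathrm{SNR}(\beta)\le(1-\eta)S_c$.

*Proof.* By strict positive definiteness, compactness of $\mathcal P_c$ and Theorem 2, there is $\eta>0$ such that all these cosine matrices have smallest eigenvalue at least $2\eta$, with probability tending to one. A combination with $\sigma(\beta)=1$ then has bounded weights and satisfies $\cos^2(\beta,\hat\beta_{\rm LS})\le1-2\eta$. By (10) and linearity, $m(\beta)=\sqrt{S_c}\cos(\beta,\hat\beta_{\rm LS})+o_P(1)$ uniformly. ∎

Some separation is needed when losses depend on the data. For small $\varepsilon$, the margins of $\beta=\hat\beta_{\rm LS}+\varepsilon C^{-1}\mu$ are in the same strict order as those of $\hat\beta_{\rm LS}$. We can then choose a strictly increasing $\ell'$ with $\ell'(t_i(\beta))=t_i(\hat\beta_{\rm LS})-1$, and $\beta$ solves (1) with $\lambda=0$. So the span of two solutions can contain the Bayes classifier, although no single solution asymptotically beats least squares.

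### 5.2 Regularized Solutions

By (3) and (8), the smallest limiting SNR at level $d$ is
$$\underline S_d=\frac{A_d^2(1-V(d)T_d)}{B_d+T_d}.$$
For $d>0$, the inequality $1-V(d)T\ge\mathcal R(d)(1-d^2T)$ is affine in $T$. It holds at $T=0$, because $V(d)\ge d^2$ gives $\mathcal R(d)\le1$, and it is an equality at $T=1/d$. Hence it holds at $T=T_d$. The case $d=0$ is trivial.

**Theorem 6 (The $2/\pi$ law at fixed directional bias).** Let Assumption 1 hold with any $c>0$, and put $d(\beta)=\mathbb E\psi_\beta'(g)$. The set $\{(d(\beta),m(\beta)):\beta\in\mathcal E_n\}$ converges in probability to
$$\Big\{(d,m):0\le d\le\min(1,c),\ \sqrt{\underline S_d}\le m\le\sqrt{S_d}\Big\}.$$
Moreover, $\underline S_d\ge\mathcal R(d)S_d\ge\frac2\pi S_d$.

In particular, tuned ridge least squares remains optimal even against an oracle that chooses the loss and the penalty after seeing the sample, $\mu$ and $C$.

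## 6 Extension to Regression

Let $Y_i=\theta_0+u_i^{\mathsf T}\theta+\varsigma\epsilon_i$, with independent $u_i\sim\mathcal N(0,\Sigma)$ in $\mathbb R^{p-1}$ and $\epsilon_i\sim\mathcal N(0,1)$. Here $\Sigma\succ0$ and $\varsigma>0$. A *convex M-estimator* is the unique minimizer of $\sum_i\ell(Y_i-\hat\theta_0-u_i^{\mathsf T}\hat\theta)$ for some convex, possibly data-dependent, loss. Its test residual has variance
$$\mathrm{Risk}=\varsigma^2+\|\Sigma^{1/2}(\hat\theta-\theta)\|^2.$$

**Theorem 7 (The $\pi/2$ law in regression).** Let $p/n\to c\in(0,1)$. Over all convex M-estimators, in probability,
$$\inf\mathrm{Risk}\to\frac{\varsigma^2}{1-c},\qquad \sup\mathrm{Risk}\to\frac{\varsigma^2}{(1-c)\mathcal R(c)}\le\frac\pi2\cdot\frac{\varsigma^2}{1-c}.$$
Least squares attains the first limit. The second is attained by the extreme regression quantile, which minimizes the sum of the residuals subject to their being nonnegative.

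*Proof.* By equivariance, take $\Sigma=I$, $\varsigma=1$ and zero coefficients. Let $U$ be the design matrix and $P$ the centering projection of $\mathbb R^n$.

Consider a classification sample with $C=I$. Its mean $\bar z$ is independent of its centered data matrix. In an orthonormal basis starting with $\bar z/\|\bar z\|$, that matrix has the law of $P[\epsilon,U]$, so we may identify the two. The vector $\beta=(1,-\hat\theta)$ then has margins $\|\bar z\|\mathbf 1+P(\epsilon-U\hat\theta)$.

If $q_{\beta'}\prec q_\beta$, equality of the means forces $\beta'=(1,-\theta')$. Once the intercept is chosen to match the mean residual, $\theta'$ has no larger objective, so $\beta'=\beta$ by uniqueness. Thus $\beta/\|\beta\|\in\mathcal E_n^0$.

This normalized vector has mean margin $\|\bar z\|/\sqrt{\mathrm{Risk}}$, and $\|\bar z\|^2\to\Delta+c$. Theorem 1 and (4) give $\mathrm{Risk}=(1-v_\psi/c)^{-1}+o_P(1)$ uniformly, where $\psi$ is its profile. The two named estimators correspond to $\hat\beta_{\rm LS}$ and $\hat\beta_-$, so (8) finishes the proof. ∎

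## 7 Conclusion

The classifiers that convex losses produce on a Gaussian mixture form, in the limit, a compact set indexed by monotone contractions of the line. Without regularization, the square loss is at the center of this set and two one-sided linear programs are farthest from it. They still retain $2/\pi$ of its SNR.

Our arguments use Gaussian data and give no rate of convergence. The angles between regularized solutions, and the multiclass version of the $2/\pi$ law, remain open.

## Appendices

**Notations.** Let $\mathbb H=L^2(\nu_\mu)\oplus L^2(\nu_C)$, and let $\mathsf C$ be multiplication by $\xi$ on $\mathbb H$. Put $\mathsf m=(1,0)$ and $\mathsf h=(0,\sqrt\xi)$. For $b\in\mathbb H$, define
$$m(b)=\langle\mathsf m,b\rangle,\qquad \sigma(b)^2=\langle b,\mathsf Cb\rangle,\qquad D(b)=\langle\mathsf h,b\rangle.$$
Note that $m(\mathsf h)=0$ and $D(b)\le\sqrt c\,\sigma(b)$. We call $b$ *compatible* with $(m_*,\sigma_*,R_*)\in\mathbb R\times[0,\infty)^2$ if
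$$m(b)=m_*,\qquad 0\le\sigma_*^2-\sigma(b)^2\le K(R_*^2-\|b\|^2).$$
This relation is preserved when the triple converges and $b$ converges weakly, because $\mathsf C$ and $K-\mathsf C$ are nonnegative operators.

## A Proof of Theorem 1

**Main idea and key steps.** The distance between the training and test quantile functions of a classifier is at most $D(b)$, where $b\in\mathbb H$ represents the classifier (Lemma 1). Conversely, any target strictly within this distance can be dominated in the order $\prec$ by a shorter classifier (Lemma 2). Elements of $\mathcal E_n$ must therefore achieve equality, and the first order conditions for equality are (2) and (3).

**Detailed arguments.**

*Step 1: Gaussian comparison.* Let $G,\mathbf g,\mathbf h$ have independent standard Gaussian entries. For $w,v$ ranging over compact sets and $\Gamma$ continuous, put
$$X=\min_w\max_v\ v^{\mathsf T}Gw+\Gamma(w,v),\qquad Y=\min_w\max_v\ \|w\|\mathbf g^{\mathsf T}v-\|v\|\mathbf h^{\mathsf T}w+\Gamma(w,v).$$
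Theorem 3 of Thrampoulidis et al. (2015) states that $\mathbb P(X<r)\le2\mathbb P(Y\le r)$. If both sets are convex and $\Gamma$ is convex–concave, it also gives $\mathbb P(X>r)\le2\mathbb P(Y\ge r)$.

Write $t(\beta)=m(\beta)\mathbf 1+GC^{1/2}\beta$. For a compact set $\mathcal K\subset\mathbb R^p\times\mathbb R^n$, let $E_{\mathcal K}$ be the event that $(\beta,t(\beta))\in\mathcal K$ for some $\beta$, and let
$$Y_{\mathcal K}=\frac1{\sqrt n}\min_{(\beta,\mathbf s)\in\mathcal K}\Big\{\|m(\beta)\mathbf 1+\sigma(\beta)\mathbf g-\mathbf s\|-\mathbf h^{\mathsf T}C^{1/2}\beta\Big\}.$$
Apply the theorem with $w=(C^{1/2}\beta,\varepsilon\mathbf s)$, $\|v\|\le1$ and $\Gamma=v^{\mathsf T}(m(\beta)\mathbf 1-\mathbf s)$. At fixed $n$, let $\varepsilon\downarrow0$ and then $r\downarrow0$. We obtain
$$\mathbb P(E_{\mathcal K})\le2\mathbb P(Y_{\mathcal K}\le0),\qquad\text{and for convex }\mathcal K,\qquad \mathbb P(E_{\mathcal K}^c)\le2\mathbb P(Y_{\mathcal K}>0).\tag{12}$$

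For a pair $f=(f_1,f_2)$ of continuous functions, let $J_nf=f_1(C)\mu+f_2(C)\mathbf h/\sqrt n$. By Assumption 1, Gaussian concentration and separability, almost surely $(J_nf)^{\mathsf T}J_nf'\to\langle f,f'\rangle$ for all such pairs. Also $\|q[\mathbf g]-g\|\to0$ in probability.

Suppose that $(m(\beta_n),\sigma(\beta_n),\|\beta_n\|)$ converges. By a diagonal argument and the Riesz theorem, there are a subsequence and $b\in\mathbb H$ with $\beta_n^{\mathsf T}J_nf\to\langle b,f\rangle$ for all continuous $f$. For continuous $\phi\ge0$, expand
$$(\beta_n-J_nf)^{\mathsf T}\phi(C)(\beta_n-J_nf)\ge0$$
and let $f\to b$. This gives $\liminf\beta_n^{\mathsf T}\phi(C)\beta_n\ge\langle b,\phi(\mathsf C)b\rangle$. Taking $\phi=\xi$ and $\phi=K-\xi$, we find that
$$b\text{ is compatible with the limit triple, and }\ \mathbf h^{\mathsf T}C^{1/2}\beta_n/\sqrt n\to D(b).\tag{13}$$

*Step 2: countably many typical events.* Each event below has probability tending to one.

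**(T1)** For a constant $L$ and all $\beta$, we have $\|q_\beta\|\le L\|\beta\|$. If $c<1$, we also have $\|q_\beta\|\ge\|\beta\|/L$.

These are the standard bounds on the extreme singular values of $G$ and of its centered version.

**(T2)** Let $U$ be a compact rational box, and let $D_U$ be the supremum of $D(b)$ over all $b$ compatible with a point of $U$. Let $r>D_U$ be rational. Then $\|m(\beta)+\sigma(\beta)g-q_\beta\|<r$ whenever $(m(\beta),\sigma(\beta),\|\beta\|)\in U$.

To see this, let $\mathcal K$ consist of the pairs $(\beta,\mathbf s)$ with triple in $U$ and $r\le\|m(\beta)+\sigma(\beta)g-q[\mathbf s]\|\le r'$. Sorting is a contraction, so (13) gives $Y_{\mathcal K}\ge r-D_U-o_P(1)$, uniformly in $r'$. Apply (12) and let $r'\to\infty$.

**(T3)** Let $f\in\mathcal Q$ be a step function with equal steps and rational values. Let $b$ be a pair of rational polynomials with $\|m(b)+\sigma(b)g-f\|<D(b)$, and let $R>\|b\|$ be rational. Then some $\beta$ has $\|\beta\|\le R$ and $q_\beta\prec f$.

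Here take $\mathcal K=\{\|\beta\|\le R\}\times\{\mathbf s:q[\mathbf s]\prec f\}$. It is compact, and it is convex because $\mathbf s\mapsto\Lambda_{q[\mathbf s]}(u)$ is concave. In $Y_{\mathcal K}$, choose $\beta=J_nb$, and let $\mathbf s$ list the averages of $f$ over $n$ equal intervals, arranged in the order of $\mathbf g$. The value tends to $\|m(b)+\sigma(b)g-f\|-D(b)<0$, so (12) applies.

Call a sequence of training sets, indexed by infinitely many $n$, *typical* if each of these events holds eventually. If one of our claims failed with outer probability bounded away from zero along a subsequence, a diagonal choice would give a typical sequence on which it fails throughout. We may therefore fix a typical sequence, argue deterministically, and pass to subsequences freely.

*Step 3: two lemmas.*

**Lemma 1.** If $(m(\beta_n),\sigma(\beta_n),\|\beta_n\|)\to(m_*,\sigma_*,R_*)$, then some compatible $b$ satisfies
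$$\limsup\|m_*+\sigma_*g-q_{\beta_n}\|\le D(b).$$

*Proof.* Apply (T2) to neighborhoods $U_j$ shrinking to the limit triple. Choose $b_j$ nearly attaining $D_{U_j}$, and take a weak limit point. ∎

**Lemma 2.** Let $q_n\in\mathcal Q$ converge weakly to $q$. Suppose that $f\prec q$, $\sigma\ge\sigma(b)$ and $\|m(b)+\sigma g-f\|<D(b)$. Then there are $\beta_n'$ with $\limsup\|\beta_n'\|<\|b\|$ and $q_{\beta_n'}\prec q_n$ for large $n$. If $q$ is not constant, we can also ensure $q_{\beta_n'}\ne q_n$.

*Proof.* Replacing $f$ by $\bar f+(\sigma(b)/\sigma)(f-\bar f)$, we may assume $\sigma=\sigma(b)$. The inequality is strict, so it still holds for some rational polynomial pair $b'$ with $\|b'\|<R<\|b\|$, where $R$ is rational.

Choose a centered rational step function $f_0\in\mathcal Q$, with $k$ equal steps, as close to $f-\bar f$ as we wish and such that
$$\Lambda_{f_0}(j/k)>\Lambda_{q-\bar q}(j/k),\qquad 0<j<k.\tag{14}$$
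If $q$ is constant, take $k=1$ and $f_0=0$. Otherwise $\Lambda_{q-\bar q}<0$ on $(0,1)$. In that case, average $f-\bar f$ over $k\ge2$ blocks, multiply by $1-\varepsilon$, and perturb to rational values.

For rationals $r_-<\bar q<r_+$ close to $\bar q$, (T3) gives vectors $\beta_n^\pm$ of norm at most $R$ with $q_{\beta_n^\pm}\prec f_0+r_\pm$. For large $n$, some convex combination $\beta_n'$ of them has mean margin exactly $\bar q_n$. By concavity, $q_{\beta_n'}\prec f_0+\bar q_n$.

By weak convergence, (14) eventually holds with $q_n$ in place of $q$. Since $\Lambda_{q_n}$ is convex and $\Lambda_{f_0}$ is affine between grid points, $f_0+\bar q_n\prec q_n$. Strictness in (14) gives the last assertion. ∎

*Step 4: every limit point comes from a profile.* Let $\beta_n\in\mathcal E_n$. By (T1), along a subsequence,
$$m(\beta_n)\to m_*,\qquad \|\beta_n\|\to R_*>0,\qquad q_{\beta_n}\to q\in\mathcal Q\text{ weakly}.$$
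Put $\chi=m_*+g-q$. Lemma 1 gives $b_*$, compatible with $(m_*,1,R_*)$, such that
$$\|\chi\|\le\limsup\|m_*+g-q_{\beta_n}\|\le D(b_*).\tag{15}$$
Lemma 2 and the definition of $\mathcal E_n$ give
$$\|m(b)+\sigma g-f\|\ge D(b)\quad\text{whenever }f\prec q,\ \sigma\ge\sigma(b),\ \|b\|\le R_*.\tag{16}$$
If $c<1$ and $\beta_n\in\mathcal E_n^0$, then (16) holds without the bound on $\|b\|$. For nonconstant $q$, this follows from the last assertion of Lemma 2. For constant $q$, the left side is at least $\sigma(b)\ge D(b)$.

Taking $(b,\sigma,f)=(b_*,1,q)$ in (16) forces equality in (15). Hence $\|\chi\|=D(b_*)$, and $q_{\beta_n}\to q$ in norm. We now vary each argument in (16).

(a) *We have $\sigma(b_*)=1$.* Otherwise $\sigma(b_*)<1$, and compatibility gives $\|b_*\|<R_*$. Then $(b_*+\varepsilon\mathsf h,1,q)$ violates (16) for small $\varepsilon>0$.

(b) *We have $\chi\ne0$.* Otherwise take
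$$b=\big(\sqrt{1-\varepsilon^2}\,b_{*,1},\ \varepsilon R_*/\sqrt c\big),\qquad \sigma=\max(1,\sigma(b)),\qquad f=q,$$
where $b_{*,1}$ is the first component of $b_*$. The left side of (16) is $O(\varepsilon^2)$, while $D(b)$ is a positive multiple of $\varepsilon$.

(c) *The function $\chi$ is a monotone contraction of $g$.* Take $q$ right-continuous. Let $\tilde q$ be $q$ with its values on two disjoint intervals $[u,u+\varepsilon)$ and $[u',u'+\varepsilon)$ exchanged. For $0<\eta<1$, the increasing rearrangement $f$ of $q+\eta(\tilde q-q)$ satisfies $f\prec q$. Rearranging does not increase the distance to $m_*+g$, so (16) gives $\|\chi-\eta(\tilde q-q)\|\ge\|\chi\|$. Letting $\eta\downarrow0$ and then $\varepsilon\downarrow0$, we get
$$(\chi(u')-\chi(u))(q(u')-q(u))\ge0.$$
For $u<u'$, the two factors sum to $g(u')-g(u)>0$, so both are nonnegative. Thus $\chi=\psi(g)-a$, where $a\in\mathbb R$ and $\psi$ is centered with $0\le\psi'\le1$. Put $d=\mathbb E\psi'(g)=\langle\chi,g\rangle$.

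(d) *First order conditions.* The point $b_*$ minimizes $\|m(b)+\sigma(b)g-q\|-D(b)$ on the ball $\|b\|\le R_*$. By (a) and (b), this function is differentiable at $b_*$. So there is $\lambda\ge0$ with
$$(d\,\mathsf C+\lambda)b_*=a\,\mathsf m+\|\chi\|\,\mathsf h.\tag{17}$$
The right side is nonzero, so $(d,\lambda)\ne(0,0)$. Substituting (17) into $D(b_*)=\|\chi\|$ gives (2). Hence $d\le c$ and $\lambda=\lambda_d$. The identities $m(b_*)=m_*$ and $\sigma(b_*)=1$ become
$$m_*=aA_d,\qquad 1=a^2B_d+(a^2+v_\psi)T_d.$$
Finally, $0\le\bar q=a(1+A_d)$. Therefore $a=a_\psi$ and $(m_*,q)=(m_\psi,q_\psi)$. For $\mathcal E_n^0$ the minimum is unconstrained, so $\lambda=0$, and (2) gives $d=c$.

*Step 5: every profile is a limit point.* For $\psi\in\mathcal P_d$, put $\chi=\psi(g)-a_\psi$, and let $b_\psi$ solve (17) with $a=a_\psi$ and $\lambda=\lambda_d$. Then
$$m(b_\psi)=m_\psi,\quad \sigma(b_\psi)=1,\quad D(b_\psi)=\|\chi\|,\quad \langle\chi,q_\psi\rangle=-\lambda_d\|b_\psi\|^2.\tag{18}$$
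For any $\beta_n$ and $b$ as in Lemma 1, the Cauchy–Schwarz inequality gives
$$\begin{aligned}\liminf\langle\chi,q_{\beta_n}\rangle&\ge-a_\psi m_*+d\sigma_*-\|\chi\|D(b)\\&=d\,\big[\sigma_*-\langle\mathsf Cb_\psi,b\rangle\big]-\lambda_d\langle b_\psi,b\rangle.\end{aligned}\tag{19}$$
Since $\langle\mathsf Cb_\psi,b\rangle\le\sigma(b)\le\sigma_*$, the bracket is nonnegative. It vanishes only if $b=\sigma_*b_\psi$.

Now take $\psi$ and $\ell$ as in part 3. Then $\ell''(q_\psi)=\psi'/(1-\psi')$ lies in $[\eta,1/\eta]$ for some $\eta>0$. Apply Lemma 2 with $b=b_\psi$, $\sigma=1$ and $q_n=f=q_\psi+\varepsilon\chi$, and let $\varepsilon\downarrow0$. This shows that the optimal value of (1) has upper limit at most
$$\int\ell(q_\psi)+\frac{\lambda_d}2\|b_\psi\|^2.$$
The minimizers $\beta_n$ are therefore bounded. If $\lambda_d=0$, this uses (T1) and $c=d<1$.

Pass to a subsequence as in Lemma 1. Strong convexity gives
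$$\int\ell(q_{\beta_n})\ge\int\ell(q_\psi)+\langle\chi,q_{\beta_n}-q_\psi\rangle+\frac\eta2\|q_{\beta_n}-q_\psi\|^2.$$
Combining this with the bound on the optimal value, (18), (19) and $\|b\|\le R_*$, we get
$$0\ge d\,\big[\sigma_*-\langle\mathsf Cb_\psi,b\rangle\big]+\frac{\lambda_d}2\|b-b_\psi\|^2+\frac\eta2\limsup\|q_{\beta_n}-q_\psi\|^2.$$
All three terms must vanish, so $q_{\beta_n}\to q_\psi$ and $b=\sigma_*b_\psi$.

If $\lambda_d>0$, the second term gives $\sigma_*=1$. If $\lambda_d=0$, Lemma 1 reads $\|\sigma_*\chi+(\sigma_*-1)q_\psi\|\le\sigma_*\|\chi\|$. Since $\chi\perp q_\psi$ by (18), again $\sigma_*=1$. Hence $m_*=m_\psi$, which proves part 3. These minimizers are unique and eventually have positive mean margin. After rescaling they lie in $\mathcal E_n$, and in $\mathcal E_n^0$ if $d=c$.

It remains to check density. For $0<d<1$, replace $\psi'$ by $(1-\varepsilon)P_\varepsilon\psi'+\varepsilon d$, where $P_\varepsilon$ is the Ornstein–Uhlenbeck semigroup. The resulting profiles satisfy the conditions of part 3 and converge to $\psi$. The profiles with $d\in\{0,1\}$ are limits of linear ones. Together with Step 4 and compactness, this proves parts 1 and 2. ∎

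## B Proof of Proposition 1

For $n>p$, the map $t$ is almost surely injective. The sets $\{\beta:\bar q_\beta=1,\ \min q_\beta\ge r\}$ are then compact, so $\hat\beta_-$ exists.

Linear programming duality gives a probability vector $w$ with $\sum_iw_iz_i\in\mathbb R\bar z$, where $\bar z$ is the mean of the $z_i$. Almost surely, $\bar z$ and any $p-1$ of the $z_i$ are linearly independent, so $w$ has at least $p$ nonzero entries. Complementary slackness fixes $z_i^{\mathsf T}\hat\beta_-$ at those indices. Thus $\hat\beta_-$ is unique. Passing down the order $\prec$ preserves the mean and cannot lower the minimum, so $\beta_n=\hat\beta_-/\sigma(\hat\beta_-)$ lies in $\mathcal E_n^0$.

By Step 4, along a subsequence $q_{\beta_n}\to q_\psi$ with $\psi\in\mathcal P_c$. Let $\kappa=\inf q_\psi\in[-\infty,\bar q_\psi)$, so that $\limsup\min q_{\beta_n}\le\kappa$. We claim that
$$\|m_\psi+g-f\|\ge D(b_\psi)\quad\text{for all }f\in\mathcal Q\text{ with }f\ge\kappa,\ \bar f=\bar q_\psi.$$
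Suppose this fails. After averaging $f$ over small blocks and shrinking it toward its mean, we may assume $\inf f>\kappa$. Apply Lemma 2 with $q_n=f+\bar q_{\beta_n}-\bar f$. It yields a classifier with the same mean margin as $\beta_n$ and a larger minimal margin, which is a contradiction.

By (18), equality holds at $f=q_\psi$. The projection of $m_\psi+g$ on $\{f\in L^2:f\ge\kappa,\ \bar f=\bar q_\psi\}$ is $\max(\kappa,g+r)$ for some constant $r$. This function lies in $\mathcal Q$, so it equals $q_\psi$. Hence $\psi'$ is the indicator of a left half-line, and $\mathbb E\psi'(g)=c$ gives $\psi=\psi_-$. The argument for $\hat\beta_+$ is the same, with maxima in place of minima. ∎

## C Proof of Theorem 2

By linear invariance, take $C=I$ and $\mu$ proportional to $\mathbf 1_p$. We first show that a profile determines its classifier. We then build classifiers with prescribed profiles and known angles.

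*Step 1: a profile determines its classifier.* Let $\psi\in\mathcal P_c$. Suppose that, on a typical sequence, both $\beta_n$ and $\gamma_n$ satisfy $(m,\sigma,q)\to(m_\psi,1,q_\psi)$.

Since $\chi=\psi(g)-a_\psi$ is nondecreasing, $\beta\mapsto\langle\chi,q_\beta\rangle$ is a maximum of linear functions, and hence convex. By (18), it tends to $0$ along both sequences. Its upper limit along the midpoints $(\beta_n+\gamma_n)/2$ is thus at most $0$.

Applying (19) to the midpoints gives $b=\sigma_*b_\psi$. But $m(b)=m_\psi>0$, so $\sigma_*=1$. The parallelogram law now gives $\|\beta_n-\gamma_n\|\to0$.

*Step 2: an AMP construction.* Let $\chi=\psi-a_\psi$ act entrywise. Start from $\gamma^0=\mathbf 1_p/\sqrt p$ and $\mathbf r^0=G\gamma^0$, and iterate
$$\mathbf w^{k+1}=\gamma^k-\frac1pG^{\mathsf T}\chi(\mathbf r^k),\qquad \gamma^{k+1}=\frac{a_\psi}c\mu+\mathbf w^{k+1},\qquad \mathbf r^{k+1}=G\gamma^{k+1}+\chi(\mathbf r^k).$$
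Run the same recursion for $\tilde\psi$, with the same $G$. This is an AMP iteration with Lipschitz nonlinearities. The Onsager terms are $\gamma^k$ in the first equation and $\chi(\mathbf r^k)$ in the last. The coefficient of the former is $\mathbb E\psi'(g)/c=1$, because $\mathbf r^k$ has unit limiting variance, as checked below.

We use state evolution for matrix-valued iterates (Javanmard and Montanari, 2013; jointly over time, Gerbelot and Berthier, 2023). Over finitely many steps of both runs, it says that the empirical joint law of the entries of the vectors $\mathbf r$ converges in probability, in quadratic Wasserstein distance, to a centered Gaussian law. The same holds for the vectors $\sqrt p\,\mathbf w$. The limiting covariances, within a run or across runs, are
$$\mathbb E[r^k\tilde r^l]=\lim_n(\gamma^k)^{\mathsf T}\tilde\gamma^l,\qquad \mathbb E[w^{k+1}\tilde w^{l+1}]=\frac1c\mathbb E[\chi(r^k)\tilde\chi(\tilde r^l)].$$
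With (4) and (6), this gives by induction
$$m(\gamma^{k+1})\to m_\psi,\qquad \lim_n(\gamma^{k+1})^{\mathsf T}\tilde\gamma^{l+1}=F_{\psi\tilde\psi}\Big(\lim_n(\gamma^k)^{\mathsf T}\tilde\gamma^l\Big).$$
In particular $\|\gamma^k\|\to1$ for every $k$, since $F_{\psi\psi}(1)=1$.

Let $n\to\infty$ and then $k\to\infty$. Orbits of (6) converge to its fixed point, so
$$(\gamma^k)^{\mathsf T}\tilde\gamma^k\to\rho(\psi,\tilde\psi),\qquad (\gamma^k)^{\mathsf T}\gamma^{k-1}\to1.$$
The second limit and the identity $t(\gamma^k)=m(\gamma^k)\mathbf 1+\mathbf r^k-\chi(\mathbf r^{k-1})$ give $q_{\gamma^k}\to q_\psi$.

*Step 3: conclusion.* Add the convergences in $n$ from Step 2 to the list of typical events, for all $k$ and all pairs from a countable dense subset of $\mathcal P_c$.

Take any $\beta_n,\tilde\beta_n\in\mathcal E_n^0$. Along a subsequence, their profiles converge to some $\psi,\tilde\psi$. Since $\rho$ and (3) are continuous, a diagonal choice of iterates gives sequences $\gamma_n,\tilde\gamma_n$ with the same limits of $(m,\sigma,q)$ as $\beta_n,\tilde\beta_n$, and with $\gamma_n^{\mathsf T}\tilde\gamma_n\to\rho(\psi,\tilde\psi)$. By Step 1, $\beta_n^{\mathsf T}\tilde\beta_n$ has the same limit. The sequences were arbitrary, so the convergence is uniform. ∎
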